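\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\one}{\mathbf{1}}

\title{Identification of Random Step-like Risk Spectra\\ by Lotteries with Few Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the randomized spectral risk measure (RSRM) model of Li, Tong and Xu, the risk spectrum of a decision maker (DM) depends on a random state. We ask how many outcomes lotteries must have if the DM's choices between them and sure losses are to reveal the distribution of the spectrum. For step-like spectra with at most $M$ breakpoints we find the exact answer. It is $\lceil M/2\rceil+1$ when the breakpoints are known, $\lceil 2M/3\rceil+1$ when they are unknown and there are finitely many states, and $M+1$ in general. To exclude also all distributions on more complicated spectra, $M+2$ outcomes are necessary and sufficient. The general case rests on an explicit inversion formula, which applies a differential operator of order $2M$ to a choice probability. It requires no separation of the breakpoints and no uniform bound on the spectra. We use the formula to construct an ambiguity set whose Kantorovich diameter decays polynomially in the number of answers.
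\end{abstract}

\noindent\textbf{Key words.} Randomized SRM, step-like risk spectrum, preference elicitation, identification, inversion formula

\section{Introduction}

A spectral risk measure (SRM, Acerbi \cite{Ace}) evaluates a random loss $X$ by
\[
\rho_\sigma(X)=\int_0^1F_X^{\leftarrow}(t)\sigma(t)\,dt,
\]
where $F_X^\leftarrow$ is the quantile function and the risk spectrum $\sigma$ is a non-decreasing probability density on $[0,1)$. Li, Tong and Xu \cite{LTX} explain inconsistent choices by letting $\sigma$ depend on a random state. They call the result a randomized SRM, and its mean the average RSRM (ARSRM). Their computations use random step-like spectra. In Kusuoka's representation \cite{Kus}, a step-like spectrum with $M$ breakpoints is a mixture of the expectation and $M$ conditional values-at-risk (CVaRs). Both random weights and random confidence levels occur in \cite[Section 2]{LTX}.

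The distribution $Q$ of the random spectrum has to be learned, a task left open in the concluding section of \cite{LTX}. The Kantorovich ambiguity set of that paper is centered at a sample of states, but a modeller usually observes only choices. The questionnaire in its numerical tests, adapted from Armbruster and Delage \cite{AD}, compares a lottery with two outcomes against a sure loss. If the DM answers according to her current state, such questions determine the ARSRM. They need not determine $Q$, nor the probability that she will reject a recommended decision.

\begin{example}
Describe a spectrum by its distortion function $g(p)=\int_{1-p}^1\sigma(t)\,dt$, and let
\[
g(p)=\min\{bp,\ p+\tfrac14,\ 1-c(1-p)\}.
\]
One DM has $(b,c)=(3,0)$ or $(2,\frac14)$ with equal probabilities. Another has $(3,\frac14)$ or $(2,0)$ with equal probabilities. The value $g(p)$ depends only on $b$ for $p\le\frac12$, and only on $c$ for $p\ge\frac12$. Hence the two DMs have the same ARSRM, and no comparison of a two-outcome lottery with a sure loss tells them apart. Now let $X$ equal $0$, $32$, $40$ with probabilities $\frac18,\frac34,\frac18$. Its risk is $32+b-4c$. The first DM prefers $X$ to a sure loss of $33.5$ half of the time, and the second never does.
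\end{example}

How many outcomes, then, does a lottery need in order to reveal $Q$? For spectra with at most $M\ge1$ breakpoints, we prove that the least numbers are as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Setting & Number of outcomes & Theorem\\
\midrule
known breakpoints & $\lceil M/2\rceil+1$ & \ref{th:finite}\\
unknown breakpoints, finitely many states & $\lceil 2M/3\rceil+1$ & \ref{th:finite}\\
unknown breakpoints, arbitrary $Q$ & $M+1$ & \ref{th:main}\\
the same, against distributions on all spectra & $M+2$ & \ref{th:all}\\
\bottomrule
\end{tabular}
\end{center}
The second and third rows differ for every $M\ge3$. Discretizing the state can therefore make an unidentified model appear identified.

In the literature on random choice, Gul and Pesendorfer \cite{GP} show that choices from all finite menus identify a random expected utility preference. Lin \cite{Lin} shows that uniqueness can fail outside expected utility. Apesteguia, Ballester and Lu \cite{ABL} treat single-crossing families, and Kashaev and Aguiar \cite{KA} give a test of random rank-dependent utility on finite data. More recently, Ge et al.\ \cite{Ge} identify the moments of a distribution of linear utilities from two comparisons per respondent. Liu, Liu and Wei \cite{LLW} design questions that single out one agent's distortion function. Since an SRM is linear in the quantile function (Yaari \cite{Yaa}), identification by unrestricted lotteries follows from the Cram\'er--Wold device \cite{CW}. That argument gives no bound on the number of outcomes when the breakpoints are random, because the spectra then span an infinite-dimensional space.

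Mathematically, the closest work we know is that of Artstein and Shapira \cite{AS} on recovering a random set from $m$ points sampled in it. They show that two uniformly sampled points suffice for intervals and that no $m$ suffices for planar convex sets. They ask which geometric restrictions give positive results. We treat a problem of this kind, with coverage probabilities as the data, for convex polygons with one fixed side. Distributional derivatives have been used to read off the edges of a single polygon from its covariogram (see \cite{BBD}), but we know of no earlier inversion formula for the distribution of a random one. The parity construction and the logarithmic bound in Proposition \ref{pr:parity} are known (Kahle \cite{Kah}; see also \cite[Section 7]{AS}), and the first row of the table follows easily from known ideas. Our contribution is the other three rows, the inversion formula and its stability.

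We write $[k]=\{1,\dots,k\}$. The set of continuous, concave, non-decreasing functions $g$ on $[0,1]$ with $g(0)=0$ and $g(1)=1$ is denoted by $\G$. It carries the $L^1$ metric, whose Borel sets are generated by the values $g(p)$. We identify a spectrum with its distortion function and write $\rho_g$ for $\rho_\sigma$. A breakpoint of $\sigma$ at $t\in(0,1)$ is a kink of $g$ at $1-t$. The piecewise linear members of $\G$ with at most $M$ kinks form the set $\G_M$. Their edges are the maximal segments of their graphs, and their vertices are the endpoints of the edges. Finally, $\PP(S)$ is the set of probability distributions on $S$.

\section{Information contained in a questionnaire}

The DM is taken to respond in the following way.

\begin{assumption}
A question is a finite list of lotteries, that is, losses with finitely many outcomes. Each time a question is asked, $g$ is drawn independently from a fixed $Q\in\PP(\G)$, and the DM reports the lotteries in the list that minimize $\rho_g$.
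\end{assumption}

\begin{definition}
For $r\ge1$, the questionnaire of type $(k_0,\dots,k_r)$ consists of all questions $(X_0,\dots,X_r)$ in which $X_j$ has at most $k_j$ outcomes. Its order is $n=\sum_j(k_j-1)$. It identifies a class of distributions if any two distinct members give different answer probabilities on some question.
\end{definition}

Thus comparing lotteries of $n+1$ outcomes with sure losses is a questionnaire of order $n$. The \emph{$n$-marginals} of a finite signed measure on $\G$ are its images under the maps $g\mapsto(g(q_1),\dots,g(q_n))$, where $q_i\in[0,1]$. The $0$-marginal is the total mass.

\begin{proposition}\label{pr:order}
Two distributions give the same answer probabilities on a questionnaire of order $n$ if and only if they have the same $n$-marginals.
\end{proposition}

\begin{proof}
A lottery with outcomes $x_0<\dots<x_k$ has risk
\[
\rho_g(X)=x_0+\sum_{i=1}^k(x_i-x_{i-1})\,g\big(\mathbb P(X\ge x_i)\big).
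\]
So each answer is a function of at most $n$ values of $g$, which proves sufficiency.

Conversely, fix distinct $q_1,\dots,q_n\in(0,1)$ and positive $c_1,\dots,c_n$. Divide the pairs $(q_i,c_i)$ among the lotteries, giving $k_j-1$ of them to $X_j$ as its tail probabilities and increments. By adding constants to $X_1,\dots,X_r$ and observing whether $X_0$ is reported, we obtain the joint distribution of the differences $\rho_g(X_j)-\rho_g(X_0)$. Up to a constant, their sum is $\sum_i\epsilon_ic_ig(q_i)$ with fixed $\epsilon_i\in\{1,-r\}$. The moments of this sum are polynomials in $c$ that are known on an open set. Their coefficients give all mixed moments of the bounded vector $(g(q_i))_{i\in[n]}$, and hence its distribution.
\end{proof}

Only the order of a questionnaire matters for identification, and we state the results in terms of it.

\section{Identification of the random step-like risk spectrum}

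Consider $v=(v_1,\dots,v_k)\in\R^{2k}$ with $v_i=(p_i,y_i)$, and put $v_0=(0,0)$ and $v_{k+1}=(1,1)$. Let
\[
d_i=p_i-p_{i-1},\qquad b_i=\frac{y_i-y_{i-1}}{d_i},\qquad
\Delta_i=d_id_{i+1}(b_i-b_{i+1}),\qquad \Delta=\prod_{i=1}^k\Delta_i .
\]
Here $\Delta_i$ is a polynomial in $v$, equal to twice the signed area of the triangle $v_{i-1}v_iv_{i+1}$. When the $p_i$ increase, let $g_v$ be the linear interpolant of $v_0,\dots,v_{k+1}$. Through $v\mapsto g_v$ we identify
\[
\Omega_k=\{v:\ 0<p_1<\dots<p_k<1,\ \ b_1>\dots>b_{k+1}\ge0\}
\]
with $\G_k\setminus\G_{k-1}$.

\subsection{An inversion formula}\label{sec:inv}

For a finite signed measure $\eta$ on $\G$, define
\[
u_\eta(v_1,\dots,v_k)=\eta\{g:\ g(p_i)\ge y_i\text{ for all }i\in[k]\}
\]
if all $p_i\in[0,1]$, and $u_\eta=0$ otherwise. This function is determined by the $k$-marginals. Moreover, $u_Q$ is itself a choice probability. Offer a sure loss of zero together with $k$ lotteries, the $i$th of which loses $1-y_i$ with probability $p_i$ and $-y_i$ otherwise. That lottery has risk $g(p_i)-y_i$, so the sure loss is reported with probability $u_Q(v)$.

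For $k=M$, consider the vector fields that move a vertex toward its two neighbours,
\[
A_i=(v_{i-1}-v_i)\cdot\nabla_{v_i},\qquad B_i=(v_{i+1}-v_i)\cdot\nabla_{v_i},
\]
and the operator
\[
D=B_1\cdots B_{M-1}(B_M-1)\,A_M\cdots A_1 .
\]
Let $D^*$ be its formal adjoint, and let $\mathcal O=\{v\in\R^{2M}:p_1<\dots<p_M<1\}$. We allow $p_1\le0$ for use in Section \ref{sec:amb}.

\begin{proposition}[Inversion formula]\label{pr:inv}
For every finite signed measure $\eta$ on $\G_M$ and every $\phi\in C_c^\infty(\mathcal O)$,
\begin{equation}\label{eq:inv}
\int u_\eta\,D^*\phi\,dv=\int_{\Omega_M}\Delta\,\phi\,d\eta .
\end{equation}
In particular, the restriction of $Q\in\PP(\G_M)$ to the spectra with exactly $M$ breakpoints is $\Delta^{-1}Du_Q$, in the sense of distributions on $\mathcal O\cap\{\Delta>0\}$.
\end{proposition}

\begin{proof}
By Fubini's theorem we may take $\eta$ to be a unit mass at $g\in\G_M$. Then $u_\eta(v)=\prod_i\one_K(v_i)$, where $K=\{(p,y):0\le p\le1,\ y\le g(p)\}$.

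\textbf{Step 1.} Over $0<p<1$, the gradient of $\one_K$ is the vector measure $(g'(p),-1)\,dp$ on the graph of $g$. On $\mathcal O$, the vertical sides of $K$ matter only in the first factor, at $p_1=0$, and $A_1$ is tangent to that side. The coefficients of $A_1,\dots,A_{i-1}$ do not involve $v_i$, so $A_i$ differentiates only the $i$th factor. Therefore $A_M\cdots A_1u_\eta$ is the measure
\begin{equation}\label{eq:edge}
\prod_{i=1}^M d_i\big(b_i-g'(p_i)\big)\,dp_1\cdots dp_M
\quad\text{on}\quad\{p_1>0,\ y_i=g(p_i)\text{ for all }i\}.
\end{equation}
The $i$th factor equals $\int_{p_{i-1}}^{p_i}(g'(p)-g'(p_i))\,dp$. It vanishes unless $g$ has a kink in $(p_{i-1},p_i)$. So both sides of \eqref{eq:inv} are zero if $g\in\G_{M-1}$.

Otherwise let $a_1<\dots<a_M$ be the kinks, let $a_0=0$ and $a_{M+1}=1$, and put $w_i=(a_i,g(a_i))$. Let $c_i$ be the drop in slope at $a_i$. The measure \eqref{eq:edge} is carried by the set where $a_i<p_i<a_{i+1}$ for all $i$, and its density there is $\prod_ic_i(a_i-p_{i-1})$.

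\textbf{Step 2.} The adjoint of $B_i$ is $2-B_i$. Put $\phi_0=\phi$ and $\phi_i=(2-B_i)\phi_{i-1}$ for $i<M$. The left side of \eqref{eq:inv} is the integral of $(1-B_M)\phi_{M-1}$ against \eqref{eq:edge}. We integrate in the order $p_M,\dots,p_1$.

When $v_{i+1}=w_{i+1}$ and $v_i$ runs along the edge $[w_i,w_{i+1}]$, the field $B_i$ is $(a_{i+1}-p_i)\,d/dp_i$ along that edge. This applies to $i=M$, and the density does not involve $p_M$. Thus the first integration gives
\[
-\Big[(1-p_M)\phi_{M-1}\Big]_{a_M}^{1}=(1-a_M)\,\phi_{M-1}\big|_{v_M=w_M}.
\]
Suppose that $i<M$ and that $v_j$ has been set to $w_j$ for all $j>i$. The density depends on $p_i$ through the factor $a_{i+1}-p_i$, and
\begin{align*}
\int_{a_i}^{a_{i+1}}(a_{i+1}-p_i)(2-B_i)\phi_{i-1}\,dp_i
&=-\Big[(a_{i+1}-p_i)^2\phi_{i-1}\Big]_{a_i}^{a_{i+1}}\\
&=(a_{i+1}-a_i)^2\,\phi_{i-1}\big|_{v_i=w_i}.
\end{align*}
After $M$ integrations we are left with
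\[
\phi(w)\prod_{i=1}^Mc_i(a_i-a_{i-1})(a_{i+1}-a_i)=\phi(w)\Delta(w).\qedhere
\]
\end{proof}

\subsection{The least order of a questionnaire}\label{sec:low}

To show that $M$ values of $g$ are needed, we construct perturbations that fewer values cannot detect. Let $\F_n$ be the set of functionals $F(g)=\varphi(g(q_1),\dots,g(q_n))$ with $\varphi$ smooth. For a chain $v$ of $k$ vertices and $i\in[k]$, define
\[
e_i(p)=(p-p_{i-1})\one_{(p_{i-1},p_i]}(p),\qquad
F_i(v)=F^{(i)}(g_v)[e_1,\dots,e_i],
\]
where $F^{(i)}$ is the $i$th directional derivative. Put $F_0(v)=F(g_v)$. Among more than $n$ disjoint intervals, one contains none of $q_1,\dots,q_n$. Hence
\begin{equation}\label{eq:nil}
F^{(i)}(h)[e_1,\dots,e_i]=0\quad\text{for all }h,\text{ if }F\in\F_n\text{ and }i>n.
\end{equation}

On $\Omega_k$, the field $Z_i=-d_i^2\Delta_i^{-1}B_i$ slides $v_i$ along the line $v_iv_{i+1}$ and satisfies $Z_ib_i=1$. It rotates the $i$th edge about $v_{i-1}$ and fixes the lines of all other edges. So $Z_ig_v(q)=e_i(q)$ for $q\ne p_i$. The functions $e_1,\dots,e_{i-1}$ do not depend on $v_i$. Consequently $F_{i-1}$ is locally Lipschitz in $v_i$ when the other vertices are fixed, and
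\begin{equation}\label{eq:Z}
Z_iF_{i-1}=F_i\quad\text{almost everywhere.}
\end{equation}

\begin{theorem}\label{th:main}
A questionnaire of order $n$ identifies $\PP(\G_M)$ if and only if $n\ge M$. If $n<M$, identification fails at every $Q$ that dominates a positive multiple of Lebesgue measure on some open ball in $\Omega_M$.
\end{theorem}

\begin{proof}
Let $Q,Q'\in\PP(\G_M)$ have the same $M$-marginals, and let $\eta=Q-Q'$. Then $u_\eta=0$. Since $\Delta>0$ on $\Omega_M$, Proposition \ref{pr:inv} shows that $\eta$ is carried by $\G_{M-1}$. Repeating the argument, we find that $\eta$ is carried by the single point $\G_0$. Its total mass is zero, so $\eta=0$.

For the converse, let $U\subset\Omega_M$ be an open ball. The operator $Z_1^*\cdots Z_M^*$ has nonzero principal symbol, so there is $\psi\in C_c^\infty(U)$ such that $f=Z_1^*\cdots Z_M^*\psi$ is not identically zero. Let $F\in\F_{M-1}$, and integrate by parts successively in $v_1,\dots,v_M$. By \eqref{eq:Z} and \eqref{eq:nil},
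\[
\int F(g_v)f(v)\,dv=\int F_1\,Z_2^*\cdots Z_M^*\psi\,dv=\dots=\int F_M\,\psi\,dv=0 .
\]
Thus $f\,dv$ has vanishing $(M-1)$-marginals, and in particular total mass zero. If $Q$ dominates a positive multiple of Lebesgue measure on $U$, then for small $\varepsilon>0$ the measure $Q+\varepsilon f\,dv$ is another member of $\PP(\G_M)$ with the same $(M-1)$-marginals. Proposition \ref{pr:order} completes the proof.
\end{proof}

\section{Finitely many states and known breakpoints}

The perturbation just constructed uses a continuum of states and moves the breakpoints. We now remove each of these freedoms in turn. The first proposition is essentially in \cite[Theorem 5 and Lemma 7]{Kah}; we include a short proof.

\begin{proposition}\label{pr:parity}
\emph{(i)} A nonzero finitely supported signed measure on $\G$ with vanishing $n$-marginals has at least $2^n$ atoms of positive mass.

\emph{(ii)} Let $h_1,\dots,h_r$ be nonzero functions, at most one of which is nonzero at each point. Suppose that $g+\sum_{i\in I}h_i\in\G$ for all $I\subseteq[r]$. Then the uniform distributions on these functions with $|I|$ even and with $|I|$ odd are distinct, have $2^{r-1}$ atoms each, and have the same $(r-1)$-marginals.
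\end{proposition}

\begin{proof}
Part (i). The case $n=0$ is clear. For $n\ge1$, choose two atoms and a point $p$ at which they take different values $y,y'$. The restrictions of the measure to $\{g(p)=y\}$ and $\{g(p)=y'\}$ are nonzero and have vanishing $(n-1)$-marginals. Apply induction to both.

Part (ii). Given $r-1$ points, some $h_i$ vanishes at all of them. Inserting or deleting $i$ changes the parity of $|I|$ and preserves the values at those points.
\end{proof}

With finitely many states, a single value of $g$ can test for a vertex and an adjacent edge at once. Two such tests account for three vertices.

\begin{proposition}\label{pr:twothirds}
A finitely supported signed measure $\eta$ on $\G_M$ with vanishing $\lceil2M/3\rceil$-marginals is zero.
\end{proposition}

\begin{proof}
Suppose not, and let $g$ be an atom with the most kinks. After decreasing $M$, we may assume that it has exactly $M$. Let $w_i=(a_i,g(a_i))$, $0\le i\le M+1$, be its vertices, and let $\ell_i$ be the line through $w_{i-1}$ and $w_i$. Write $M+1=3J+r$ with $r\in\{0,1,2\}$. Select the pairs
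\[
(w_{3j-2},\ell_{3j-1}),\quad(w_{3j},\ell_{3j})\qquad(j\in[J]),
\]
and also $(w_M,\ell_M)$ if $r=2$. There are $\lceil2M/3\rceil$ of them. For a selected pair $(w,\ell)$, where $w$ has abscissa $a$, put
\[
\chi(h)=\one\{h(a+\varepsilon)=\ell(a+\varepsilon)\}-\one\{h(a-\varepsilon)=\ell(a-\varepsilon)\},
\]
omitting the first term if $a=1$. There are finitely many atoms. So for small $\varepsilon>0$, an atom $h$ has $\chi(h)\ne0$ exactly when it has an edge on $\ell$ with endpoint $w$.

The product of the $\chi$'s is a linear combination of functions of $\lceil2M/3\rceil$ values, so its $\eta$-integral is zero. It is nonzero at $g$. We reach a contradiction by showing that any atom $h$ at which it is nonzero equals $g$.

Let $j\in[J]$. The points $w_{3j-3}$, $w_{3j-2}$ and $w_{3j}$ are vertices of $h$. The edge of $h$ on $\ell_{3j-1}$ has one endpoint at $w_{3j-2}$; call the other $z_j$. Both $w_{3j-3}$ and $w_{3j}$ lie strictly below $\ell_{3j-1}$, so the abscissa of $z_j$ lies in $(a_{3j-3},a_{3j})$. This gives three vertices of $h$ over $(a_{3j-3},a_{3j}]$. The $r$ points $w_i$ with $i>3J$ are also vertices of $h$. Since $h$ has at most $M+1$ vertices over $(0,1]$, we have found all of them. In particular, $h=g$ on $[a_{3J},1]$.

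Suppose that $h=g$ on $[a_{3j},1]$, where $j\ge1$. Then the edge of $h$ on $\ell_{3j}$ lies to the left of $w_{3j}$. Its other endpoint is $w_{3j-2}$ or $z_j$, and $w_{3j-2}\notin\ell_{3j}$. Hence $z_j\in\ell_{3j-1}\cap\ell_{3j}=\{w_{3j-1}\}$, and $h=g$ on $[a_{3j-3},1]$. Backward induction gives $h=g$.
\end{proof}

\begin{theorem}\label{th:finite}
The least order of an identifying questionnaire is
\begin{itemize}
\item[\emph{(i)}] $\lceil2M/3\rceil$ for the finitely supported distributions on $\G_M$;
\item[\emph{(ii)}] $\lceil M/2\rceil$ for the distributions on those $g\in\G_M$ whose kinks lie in a given set $\{a_1<\dots<a_M\}\subset(0,1)$.
\end{itemize}
If either class is restricted to distributions with at most $N$ atoms, the least order is the minimum of the stated number and $\lfloor\log_2N\rfloor+1$.
\end{theorem}

\begin{proof}
The upper bound in (i) is Proposition \ref{pr:twothirds}, and the upper bound $\lfloor\log_2N\rfloor+1$ is Proposition \ref{pr:parity}(i). In (ii), every $g$ is affine on $[a_{2j-1},a_{2j}]$. A positive combination of $g(a_{2j-1})$ and $g(a_{2j})$ is therefore a multiple of the value of $g$ at one point. So the $\lceil M/2\rceil$-marginals give the distribution of $\sum_ic_ig(a_i)$ for all positive $c_i$. The moment argument of Proposition \ref{pr:order} then gives $Q$.

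For the lower bounds, fix a strictly increasing $g\in\G_M$ with kinks $a_1<\dots<a_M$, and put $a_0=0$, $a_{M+1}=1$. By Proposition \ref{pr:parity}(ii), it suffices to find the stated number of functions $h_i$ for which all the sums stay in the class. Keeping at most $\lfloor\log_2N\rfloor+1$ of them gives the case of $N$ atoms.

In (ii), for each odd $i\in[M]$, let $h_i$ be a small negative multiple of the hat function on $[a_{i-1},a_{i+1}]$ with peak at $a_i$.

In (i), for each $i\in[M]$ not divisible by $3$, let $h_i$ be the change made by replacing $g$ with its chord over
\[
\big[a_{i-1},\tfrac{2a_i+a_{i+1}}3\big]\ \text{ if }i\equiv1,\qquad
\big[\tfrac{a_{i-1}+2a_i}3,a_{i+1}\big]\ \text{ if }i\equiv2\pmod 3 .
\]
These $\lceil2M/3\rceil$ intervals have disjoint interiors. Each replacement moves one interpolation node. Hence every $g+\sum_{i\in I}h_i$ is a linear interpolant of $g$ with $M$ interior nodes, and belongs to $\G_M$.
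\end{proof}

\section{Construction of the ambiguity set}\label{sec:amb}

We turn to finitely many answers. The factor $\Delta^{-1}$ in the inversion formula is large when two breakpoints are close or a step is small. Such a spectrum, however, is close to one with fewer breakpoints. This leads to an estimate that is uniform over $\PP(\G_M)$.

For a finite signed measure $\eta$ on $\G$, let $\|\eta\|$ be the supremum of $\int F\,d\eta$ over all $1$-Lipschitz $F$ with $|F|\le1$. Since $\G$ has diameter at most $\frac12$, the quantity $\|Q-Q'\|$ is the Kantorovich distance $\mathsf{dl}_K(Q,Q')$. Put
\[
\delta(\eta)=\max_{0\le k\le M}\int_{[0,1]^{2k}}|u_\eta(v_1,\dots,v_k)|\,dv,
\qquad \gamma_k=\prod_{j=1}^k\frac1{3j+1},
\]
where the term $k=0$ in the maximum is $|\eta(\G)|$. In this section $C$ denotes constants that depend only on $M$.

\begin{proposition}\label{pr:stab}
For all $Q,Q'\in\PP(\G_M)$, we have $\mathsf{dl}_K(Q,Q')\le C\,\delta(Q-Q')^{\gamma_M}$.
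\end{proposition}

\begin{proof}
If $|\psi|\le1$, the functional $g\mapsto\int_{[0,1]^{2k}}\psi(v)\prod_i\one\{g(p_i)\ge y_i\}\,dv$ is bounded by $1$ and is $k$-Lipschitz. Hence
\begin{equation}\label{eq:forward}
\delta(\eta)\le M\|\eta\| .
\end{equation}
We show by induction on $k\le M$ that $\|\eta\|\le C\delta(\eta)^{\gamma_k}$ for every $\eta$ on $\G_k$ of total variation at most $2$. This is clear if $k=0$ or $\delta(\eta)>1$. Otherwise take any $\varepsilon\in(0,1]$ with $\varepsilon^{3k+1}\ge\delta(\eta)$.

Fix a smooth $\chi:\R\to[0,1]$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, and put
\[
\kappa(v)=\prod_{i=1}^k\chi(\Delta_i/\varepsilon)\,\chi(d_{i+1}/\varepsilon).
\]
We also regard $\kappa$ as a function on $\G_k$ that vanishes on $\G_{k-1}$.

Let $F$ be $1$-Lipschitz with $|F|\le1$. The map $v\mapsto g_v$ is $C$-Lipschitz into $L^1$ on the convex set where the $p_i$ increase and the $y_i$ do not decrease, because each partial derivative has $L^1$ norm at most $1$. Extend $v\mapsto F(g_v)$ from $\Omega_k$ to a bounded Lipschitz function on $\R^{2k}$. Mollify it at scale $\varepsilon$, and multiply by a fixed smooth cutoff that is $1$ on $[0,1]^{2k}$ and is supported in $[-1,2]^{2k}$. The result $\tilde F$ is within $C\varepsilon$ of $F(g_v)$ on $\Omega_k$, and its derivatives of order $j\le2k$ are at most $C\varepsilon^{-j}$.

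The function $\phi=\tilde F\kappa/\Delta$ is admissible in Proposition \ref{pr:inv}, applied with $k$ in place of $M$, and $|D^*\phi|\le C\varepsilon^{-3k}$. The integral of $|u_\eta|$ over $[-1,2]^{2k}$ is at most $C\delta(\eta)$, since a constraint with $y_i<0$ is void and one with $y_i>1$ is never met. Therefore
\[
\|\kappa\eta\|\le C\varepsilon+C\varepsilon^{-3k}\delta(\eta)\le C\varepsilon .
\]

On $\Omega_k$ we have $\Delta_i\le(y_i-y_{i-1})d_{i+1}\le d_{i+1}$. So $\kappa(v)<1$ implies $\Delta_i<2\varepsilon$ for some $i$. Deleting the first such vertex moves $g_v$ into $\G_{k-1}$, by an $L^1$ distance $\Delta_i/2<\varepsilon$. Let $\eta'$ be the image of $(1-\kappa)\eta$ under this map, extended by the identity on $\G_{k-1}$. Then $\eta'$ has total variation at most $2$, and $\|\eta-\eta'\|\le C\varepsilon$. By \eqref{eq:forward}, $\delta(\eta')\le C\varepsilon$. The induction hypothesis now gives $\|\eta\|\le C\varepsilon^{\gamma_{k-1}}$. Take the infimum over $\varepsilon$.
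\end{proof}

Let $Q^*\in\PP(\G_M)$ be the true distribution. Fix an integer $L\ge1$ and $\theta\in(0,1)$. For each $v$ in the grid $\Gamma=\{0,1/L,\dots,1\}^{2M}$, ask the question of Section \ref{sec:inv}
\[
R=\Big\lceil\tfrac12L^2\ln\big(2(L+1)^{2M}/\theta\big)\Big\rceil
\]
times, and let $\hat u(v)$ be the frequency with which the sure loss is reported. The ambiguity set
\[
\mathfrak Q_L=\big\{Q\in\PP(\G_M):\ |u_Q(v)-\hat u(v)|\le1/L\ \text{ for all }v\in\Gamma\big\}
\]
is described by finitely many linear constraints on $Q$.

\begin{theorem}\label{th:amb}
With probability at least $1-\theta$, the set $\mathfrak Q_L$ contains $Q^*$, and $\mathsf{dl}_K(Q,Q^*)\le CL^{-\gamma_M}$ for every $Q\in\mathfrak Q_L$.
\end{theorem}

\begin{proof}
By Hoeffding's inequality, $Q^*$ violates a given constraint with probability at most $2e^{-2R/L^2}\le\theta/|\Gamma|$. Suppose that it violates none, and let $Q\in\mathfrak Q_L$. Then $|u_Q-u_{Q^*}|\le2/L$ on $\Gamma$. Setting some $y_i$ to zero gives the same bound for $k<M$ points. Both functions take values in $[0,1]$ and are monotone in each coordinate. By telescoping along diagonals, the oscillation of each over a grid cell is at most $2k/L$ on average. Hence $\delta(Q-Q^*)\le(4M+2)/L$, and Proposition \ref{pr:stab} applies.
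\end{proof}

The number of answers used is $R(L+1)^{2M}$, so for fixed $M$ and $\theta$ the radius decays as a power of this number.

\section{Extension to unrestricted alternatives}

So far the modeller knows that there are at most $M$ breakpoints. We now ask that the answers establish this as well. The obstruction at order $M$ comes from the following Taylor-type expansion, in the notation of Section \ref{sec:low}. It expresses a functional of $n$ values of $g$ through interpolants of $g$ with at most $n$ kinks.

\begin{proposition}\label{pr:chord}
Let $g\in\G$ be piecewise linear and let $F\in\F_n$. Put $v_i=(p_i,g(p_i))$ and $\omega_i=(b_i-g'(p_i))/d_i$. Then
\begin{equation}\label{eq:chord}
F(g)=F(\mathrm{id})+\sum_{k=1}^n\ \int_{0<p_1<\dots<p_k<1}F_k(v_1,\dots,v_k)\,\omega_1\cdots\omega_k\,dp .
\end{equation}
\end{proposition}

\begin{proof}
Let $g^k$ equal $g_{(v_1,\dots,v_k)}$ on $[0,p_k]$ and $g$ on $[p_k,1]$. Put $R_k=F^{(k)}(g^k)[e_1,\dots,e_k]$, so that $R_0=F(g)$. As $p_{k+1}$ runs from $p_k$ to $1$, the function $g^{k+1}$ passes from $g^k$ to $g_{(v_1,\dots,v_k)}$. Its value at any point $q$ is Lipschitz in $p_{k+1}$, with derivative $-\omega_{k+1}e_{k+1}(q)$ almost everywhere. Hence
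\[
R_k=F_k(v_1,\dots,v_k)+\int_{p_k}^1\omega_{k+1}R_{k+1}\,dp_{k+1}.
\]
Iterate, and note that $R_{n+1}=0$ by \eqref{eq:nil}. The integrals converge absolutely because the functions $\omega_ie_i$ are uniformly bounded.
\end{proof}

\begin{theorem}\label{th:all}
\emph{(i)} If $Q\in\PP(\G_M)$ and $Q'\in\PP(\G)$ have the same $(M+1)$-marginals, then $Q=Q'$.

\emph{(ii)} There exist $Q\in\PP(\G_M)$ and $Q'\in\PP(\G_{M+1})$ with $Q'(\G_M)<1$ that have the same $M$-marginals.
\end{theorem}

\begin{proof}
Part (i). For $I=[a,a']$, put $\Lambda_I(g)=2g(\frac{a+a'}2)-g(a)-g(a')$. By concavity, $\Lambda_I(g)\ge0$, with equality exactly when $g$ is affine on $I$. Take $M+1$ disjoint intervals with rational endpoints. The product of their $\Lambda_I$ vanishes on $\G_M$ and is a linear combination of functions of $M+1$ values. So its $Q'$-mean is zero, and $Q'$-almost surely all such products vanish. If $g\notin\G_M$, the support of $g''$ in $(0,1)$ contains $M+1$ points, and one of the products is positive. Thus $Q'(\G_M)=1$, and Theorem \ref{th:main} applies.

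Part (ii) is proved in Appendix \ref{app}, by averaging \eqref{eq:chord} over a suitable random $g$ and integrating by parts.
\end{proof}

\section{Concluding remarks}

Two outcomes suffice to learn the average of a randomized SRM. Learning its distribution takes a number of outcomes that grows linearly with the number of breakpoints, at the rate $\frac12$, $\frac23$ or $1$ according to what is known about the states. By Proposition \ref{pr:order}, long lotteries can always be traded for longer lists of two-outcome lotteries.

The thresholds are exact, but we do not claim that the exponent $\gamma_M$ is optimal. Theorem \ref{th:amb} is also proved only for the questions of Section \ref{sec:inv}. The best convergence rate, and its dependence on the type of questionnaire, remain open.

\appendix
\section{Supplementary materials}

\subsection{Proof of Theorem \ref{th:all}(ii)}\label{app}

Let $\beta_0$ have a smooth density supported in $[2,3]$. Independently, draw $M$ independent lines $\ell_j(p)=\alpha_j+\beta_jp$ from a smooth density $\varrho(\alpha,\beta)$ that is supported in $\{|\alpha-\frac14|\le\frac1{10},\ |\beta-1|\le\frac1{10}\}$ and is positive at $(\frac14,1)$. Let $Q_0$ be the distribution of
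\[
g(p)=\min\{\beta_0p,\ \ell_1(p),\dots,\ell_M(p),\ 1\}.
\]
Every $\ell_j$ passes above $(0,0)$ and $(1,1)$, so $g\in\G_{M+1}$. For small $\varepsilon>0$, there are $M+1$ kinks whenever the $\ell_j$ are close enough to the tangents of $p+\frac14-\varepsilon(p-\frac12)^2$ at $M$ distinct points near $\frac12$. Hence $Q_0(\G_M)<1$.

We show that for each $k\in[M]$ there is a finite signed measure $\eta_k$ on $\G_k$ such that the expectation of the $k$th integral in \eqref{eq:chord} is $\int F\,d\eta_k$ for all $F\in\F_M$. This suffices. Indeed, let $\eta$ be the sum of the $\eta_k$ and a unit mass at $\mathrm{id}$, with Jordan decomposition $\eta^+-\eta^-$. Then $\eta^+$ and $Q_0+\eta^-$ have the same $M$-marginals and hence the same mass. Their normalizations are the required $Q$ and $Q'$.

Fix $k$, and use the coordinates $x=(p_1,\dots,p_k,b_2,\dots,b_{k+1})$. In them, $y_i=1-\sum_{j>i}b_jd_j$ and $b_1=y_1/p_1$. The function $g_v$ has slope $b_j$ on $[p_{j-1},p_j]$. It remains defined, with values locally Lipschitz in $x$, when some of the intervals with $j\ge2$ shrink to points. For $i\in[k]$, put
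\[
\Pi_i=(b_i-b_{i+1})_+\prod_{j<i}(b_j-b_{j+1})_+^2 .
\]
By a \emph{term of level $i$} we mean an expression
\begin{equation}\label{eq:level}
\iint F_i(v)\,\Theta(x)\,\Pi_i\ dp_1\cdots dp_i\,db_2\cdots db_i\ d\pi .
\end{equation}
Here $\Theta$ is smooth with compact support in $\{p_1>0\}$. The inner integral is over $0<p_1<\dots<p_i<p_{i+1}$ and all real $b_2,\dots,b_i$. The measure $\pi$ is a finite measure in the remaining coordinates, carried by
\[
p_{i+1}\le\dots\le p_{k+1}=1,\qquad b_{i+1}\ge\dots\ge b_{k+1}\ge0 .
\]
Neither $\Theta$ nor $\pi$ may depend on $F$.

\textbf{Step 1.} \emph{The expectation is a sum of two terms of level $k$.} The weight $\omega_1\cdots\omega_k$ vanishes unless $v_1,\dots,v_k$ lie on distinct edges of $g$, none of which is the first edge. Suppose first that they all lie on the lines $\ell_j$. These can be assigned in $M!/(M-k)!$ ways. Parametrize the line assigned to $p_i$ by its height $y_i$ at $p_i$ and its slope. The points $v_i$ lie on the graph of $g$ exactly when the following conditions hold:
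\begin{itemize}
\item the line assigned to $p_i$ has slope in $[b_{i+1},b_i]$, for each $i$;
\item $\beta_0\ge b_1$ and $b_{k+1}\ge0$;
\item the other $M-k$ lines lie above $g_v$.
\end{itemize}
With $b_0=+\infty$ and $b_{k+2}=-\infty$, a random line lies above the concave function $g_v$ with probability
\[
H=\sum_{i=0}^{k+1}\int_{b_{i+1}}^{b_i}\int_{y_i-\beta p_i}^\infty\varrho(\alpha,\beta)\,d\alpha\,d\beta .
\]
So this case contributes the integral of $F_k(v)$ over $\Omega_k$ against
\[
\frac{M!}{(M-k)!}\,\mathbb P(\beta_0\ge b_1)\,H^{M-k}
\prod_{i=1}^k\Big(\frac1{d_i}\int_{b_{i+1}}^{b_i}(b_i-\beta)\,\varrho(y_i-\beta p_i,\beta)\,d\beta\Big)\,dv .
\]
With oriented integrals, $H$ is a smooth function of $x$ on $\{p_1>0\}$, and the $i$th integral in the product is $(b_i-b_{i+1})^2$ times a smooth function. Moreover $dv=d_2\cdots d_{k+1}\,dx$, which cancels every denominator except $d_1=p_1$. Where the density is nonzero we have $y_1\ge\frac3{20}$ and $b_1\le3$, so $p_1\ge\frac1{20}$ and all slopes lie in $[0,3]$. After inserting a cutoff we obtain a term of level $k$, in which $\pi$ is Lebesgue measure for $b_{k+1}\in[0,3]$.

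In the remaining case, $v_k$ lies on the horizontal edge, so $y_k=1$ and $b_{k+1}=0$. The same computation applies with $M-k+1$ in place of $M-k$, and with $b_k-b_{k+1}$ in place of the $k$th integral. There is no integration in $y_k$, and the Jacobian is $d_2\cdots d_k$. This gives a term of level $k$ in which $\pi$ is a unit mass at $b_{k+1}=0$.

\textbf{Step 2.} \emph{A term of level $i\ge2$ is a sum of two terms of level $i-1$.} In the coordinates $x$,
\[
V:=(b_i-b_{i+1})Z_i=(b_i-b_{i+1})\,\partial_{b_i}-d_i\,\partial_{p_i}.
\]
Put $W=\prod_{j<i}(b_j-b_{j+1})_+^2$. By \eqref{eq:Z}, the integrand of \eqref{eq:level} is $\Theta W\,VF_{i-1}$ for $b_i>b_{i+1}$, and zero otherwise. Fix the other coordinates and integrate by parts over the half-strip
\[
p_{i-1}<p_i<p_{i+1},\qquad b_i>b_{i+1},
\]
on whose closure $F_{i-1}$ is locally Lipschitz. The field $V$ is tangent to the sides $p_i=p_{i-1}$ and $b_i=b_{i+1}$. So we obtain an interior term and a boundary term on $p_i=p_{i+1}$. Since $V$ annihilates every $b_j$ with $j\ne i$, including $b_1$, we have
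\[
W=(b_{i-1}-b_i)\,\Pi_{i-1},\qquad VW=-2(b_i-b_{i+1})\,\Pi_{i-1}.
\]
In both terms the integrand is therefore $F_{i-1}\Pi_{i-1}$ times a smooth function with compact support in $\{p_1>0\}$. Absorb the integration in $(p_i,b_i)$, restricted to a bounded set, into $\pi$. Both terms then have level $i-1$.

\textbf{Step 3.} \emph{A term of level $1$ is an integral of $F$.} Here $(b_1-b_2)Z_1=-p_1\partial_{p_1}$, so the integrand is
\[
-\one\{b_1>b_2\}\,\Theta\,p_1\,\partial_{p_1}F(g_v).
\]
Because $b_1-b_2=(y_2-b_2p_2)/p_1$, the indicator does not depend on $p_1$. One integration by parts over $0<p_1<p_2$ gives the integral of $F(g_v)$ against a finite signed measure. This measure is carried by chains with $b_1\ge\dots\ge b_{k+1}\ge0$, for which $g_v\in\G_k$. Summing the finitely many resulting measures gives $\eta_k$. \qed

\end{document}
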